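\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ks}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\err}{err}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{expl}[theo]{Example}
\numberwithin{equation}{section}

\title{A short solution of the integral equation for the L\'evy density
of an infinitely divisible moving average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

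\begin{abstract}
Gl\"uck, Roth and Spodarev solved the equation $v(x)=\int g(s)w(h(s)x)\dd s$
in a weighted $L^2$-space by diagonalizing its right-hand side, and used this
to estimate the L\'evy density that drives a moving average random field.
We obtain their diagonalization by integrating one instance of Parseval's
identity over $s$. The computation applies to every $w$ in the space at once,
so neither a preliminary boundedness result nor an approximation argument is
required. The solvability criteria and the error bound follow in a few lines.
\end{abstract}

\section{Introduction}

Let $\Lambda$ be a stationary, independently scattered, infinitely divisible
random measure on $\R^d$ with L\'evy density $v_0$, and let $f$ be a known
$\Lambda$-integrable function. The marginal law of the moving average
$X(t)=\int_{\R^d} f(t-x)\Lambda(\mathrm{d}x)$ has the L\'evy density
\begin{equation}\label{eq:levy}
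  v_1(x)=\int_{\supp(f)}\frac{1}{|f(s)|}\,v_0\Big(\frac{x}{f(s)}\Big)\dd s,
  \qquad x\in\R^\times:=\R\setminus\{0\},
\end{equation}
where $\supp(f):=\{f\neq0\}$; see \cite{RR,GRS}. Observations of $X$ give
access to $v_1$, and the task is to pass from $v_1$ to $v_0$. Nothing about
the model other than \eqref{eq:levy} will be used.

\subsection*{Recovering $v_0$}

For simple functions $f$ that satisfy a contraction condition, Karcher, Roth,
Spodarev and Walk \cite{KRSW} inverted \eqref{eq:levy} by a fixed point
argument. For $d=1$, Belomestny, Panov and Woerner \cite{BPW} built an
estimator from the Mellin transform. General $f$ and $d$ were treated by
Gl\"uck, Roth and Spodarev \cite{GRS}, who gave criteria for existence and
uniqueness of a solution \cite[Theorem~2.1]{GRS} and an error bound for a
plug-in estimator \cite[Theorem~2.7]{GRS}. These results are reproved here as
Theorems~\ref{theo:solv} and~\ref{theo:err}. The first needs the correction of
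a misprint (Example~\ref{ex:misprint}), and the second comes out slightly
sharper.

\subsection*{Diagonalizing the integral operator}

Both results rest on the central theorem of that paper,
\cite[Theorem~3.4]{GRS}: the Fourier transform of the group $\R^\times$ turns
\[
  (\G w)(x)=\int_{\supp(h)}g(s)\,w(h(s)x)\dd s
\]
into a multiplication operator. The purpose of this note is a simpler proof
of that theorem under the same hypotheses (Theorem~\ref{theo:diag}).

The proof in \cite{GRS} has four stages. The operator is shown to be bounded
by Minkowski's integral inequality. A second estimate shows that it maps
compactly supported continuous functions into a weighted $L^1$-space. For such
functions the transform of $\G w$ is an ordinary integral, which is evaluated.
The result is then extended by density.

Operators of this form are also known as Hausdorff operators. Mirotin
\cite[Theorem~1]{M1}, \cite[Theorem~1]{M2} diagonalized them on $L^2(\R^n)$;
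see also \cite{LM}. He, too, starts from a boundedness lemma, computes on a
dense subspace and extends by continuity, and he handles signs by block
matrices. On the half-line, Jacobs and Frank \cite[Theorem~6]{JF} give a brief
calculation with the Mellin inversion formula. They assume boundedness and a
kernel that is a function, and the inversion integral converges absolutely
only on a dense subspace.

Approximation enters these arguments because the transform of an
$L^2$-function need not be given by an absolutely convergent integral. An
inner product of two $L^2$-functions always is. We therefore write down
Parseval's identity for $w(h(s)\,\cdot\,)$ and an arbitrary second function,
and integrate it against $g(s)\dd s$. The Cauchy--Schwarz inequality is the
only estimate. Minkowski's inequality, the $L^1$ mapping property and the
density argument drop out, and the boundedness of $\G$ becomes a consequence.

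The ingredients are classical, and only their economical use is claimed here.
Integrating matrix coefficients is the usual way to integrate a unitary
representation \cite[Chapters~3 and~4]{F}. Splitting the Mellin transform into
even and odd parts is also standard; see e.g.\ \cite{BK}. The theorem itself is
a form of the convolution theorem for a measure and an $L^2$-function, so we do
not invoke any convolution or spectral theorem. From Fourier analysis we take
only Plancherel's theorem on $\R$ and the translation rule.

\subsection*{Organization of the paper}

Section~\ref{sec:est} contains the statistical statements and deduces them from
Section~\ref{sec:eq}. The latter contains the main proof and uses nothing from
Section~\ref{sec:est} except the notation of Section~\ref{sec:not}.

\section{Estimation of the driving L\'evy density}\label{sec:est}

\subsection{Notation}\label{sec:not}

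Fix $c\in\R$, and put $p=(c+1)/2$ and
\[
  \Hs=L^2(\R^\times,|x|^c\dd x),\qquad \Ks=L^2(\R^\times,\mathrm{d}y/|y|).
\]
Elements of these spaces are represented by complex Borel functions; for real
scalars see Remark~\ref{rem:real}. Let $\F$ be the Fourier transform on
$L^2(\R)$ with kernel $(2\pi)^{-1/2}e^{-it\tau}$. The two facts we need are
that $\F$ is unitary and that
\begin{equation}\label{eq:shift}
  \F[\varphi(\,\cdot+b)](\tau)=e^{ib\tau}(\F\varphi)(\tau)
  \qquad(\varphi\in L^2(\R),\ b\in\R);
\end{equation}
see \cite[Chapter~9]{R}. The Sobolev space $H^\alpha(\R)$ has the norm
$\|\varphi\|_{H^\alpha}=\|(1+\tau^2)^{\alpha/2}\F\varphi\|_{L^2(\R)}$.

For $w\in\Hs$ and $t,\tau\in\R$ define
\begin{equation}\label{eq:U}
  w_\pm(t)=\frac{e^{pt}}{\sqrt2}\big(w(e^t)\pm w(-e^t)\big),
  \qquad (Uw)(\pm e^\tau)=(\F w_\pm)(\tau).
\end{equation}
The map $U:\Hs\to\Ks$ is unitary (Proposition~\ref{prop:U}). To compare with
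\cite{GRS}, substitute $x=\pm e^t$ in formula (3.3) there. This shows that $U$
is the operator written there as $\frac{1}{2\sqrt\pi}\F_\times\mathcal M$.

\subsection{The inverse problem}

Let $\beta\in\R$, and let $u(x)=|x|^\beta$ or $u(x)=\sgn(x)|x|^\beta$. Since $u$
is multiplicative, \eqref{eq:levy} says that $v=uv_1$ and $w=uv_0$ satisfy
\begin{equation}\label{eq:stoch}
  v(x)=\int_{\supp(f)}\frac{u(f(s))}{|f(s)|}\,w\Big(\frac{x}{f(s)}\Big)\dd s.
\end{equation}
In the rest of Section~\ref{sec:est} we assume, as in \cite{GRS}, that
\begin{equation}\label{eq:intf}
  \int_{\supp(f)}|f(s)|^{\beta+p-1}\dd s<\infty,
\end{equation}
and we set $\mu_f(\pm e^\tau)=m_{f,\pm}(\tau)$, where
\begin{align*}
  m_{f,+}(\tau)&=\int_{\supp(f)}u(f(s))\,|f(s)|^{p-1-i\tau}\dd s,\\
  m_{f,-}(\tau)&=\int_{\supp(f)}u(f(s))\,|f(s)|^{p-1-i\tau}\sgn f(s)\dd s.
\end{align*}

\begin{theo}\label{theo:solv}
Regard \eqref{eq:stoch} as an equation for $w\in\Hs$.
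\begin{enumerate}
\item[(a)] It has at most one solution for each $v\in\Hs$ if and only if both
  $m_{f,+}$ and $m_{f,-}$ are nonzero almost everywhere.
\item[(b)] It has a solution for each $v\in\Hs$ if and only if
  $\inf|m_{f,+}|>0$ and $\inf|m_{f,-}|>0$.
\item[(c)] Let $\alpha\ge0$ and $\gamma>0$ be such that
  $|m_{f,\pm}(\tau)|\ge\gamma/(1+|\tau|^\alpha)$ for all $\tau\in\R$. If
  $v\in\Hs$ and both functions $t\mapsto e^{pt}v(\pm e^t)$ lie in
  $H^\alpha(\R)$, then there is exactly one solution.
\end{enumerate}
\end{theo}

\begin{proof}
Take $h=1/f$ and $g=u(f)/|f|$ on $\supp(f)$, and $g=h=0$ elsewhere. Then
condition \eqref{eq:int} below is \eqref{eq:intf}, and the function $\mu$ in
\eqref{eq:mu} is $\mu_f$. Apply Corollary~\ref{cor:solv}.
\end{proof}

The weight $e^{pt}$ in (c) is the one in \cite[Corollary~3.6]{GRS}. In
\cite[Theorem~2.1(c)]{GRS}, which is deduced from that corollary, it appears as
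$|t|^p$. The following example, which is not needed later, shows that this
misprint has to be corrected.

\begin{expl}\label{ex:misprint}
Let $d=c=1$, $u(x)=x^2$ and $f(s)=e^{-s}\one_{(0,\infty)}(s)$. Then $p=1$ and
$m_{f,\pm}(\tau)=1/(2-i\tau)$, so we may take $\alpha=1$ and $\gamma=1/2$. Put
\[
  v_0=\sum_{k\ge1}\one_{(k,\,k+k^{-5})},\qquad T(x)=\int_x^\infty v_0(y)\dd y.
\]
The function $T$ is bounded, Lipschitz and $O(x^{-4})$ as $x\to\infty$, and
$v(x):=(uv_1)(x)=xT(x)\one_{(0,\infty)}(x)$ belongs to $\Hs$. Moreover,
$|t|v(e^t)=|t|e^tT(e^t)$ lies in $H^1(\R)$, because $(1+|t|)e^tT(e^t)$ is square
integrable and
\[
  \int_\R t^2e^{4t}v_0(e^t)^2\dd t=\int_1^\infty(\log x)^2x^3v_0(x)\dd x<\infty.
\]
A solution $w\in\Hs$ of \eqref{eq:stoch} would satisfy
$T(x)=\int_x^\infty y^{-2}w(y)\dd y$ for $x>0$, and so $w(x)=x^2v_0(x)$ for
almost all $x>0$. This is impossible, since $\int x^5v_0(x)^2\dd x=\infty$.
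\end{expl}

\subsection{The error of the plug-in estimator}

Suppose that $uv_0\in\Hs$ and that $\mu_f\neq0$ almost everywhere. Let
$\widehat{uv_1}$ be any $\Hs$-valued estimator of $uv_1$ from a sample of size
$n$, and let $a_n>0$. The estimator of \cite{GRS} and the errors in question
are
\[
  \widehat{uv_0}=U^{-1}\Big(\frac{\one_{\{|\mu_f|>a_n\}}}{\mu_f}\,
  U\widehat{uv_1}\Big),\qquad
  \err_j^2(n)=\E\|\widehat{uv_j}-uv_j\|_\Hs^2\quad(j=0,1).
\]

\begin{theo}\label{theo:err}
With $B(a)=\|\one_{\{|\mu_f|\le a\}}\,\mu_f^{-1}U(uv_1)\|_\Ks$ we have
\begin{equation}\label{eq:err}
  \err_0^2(n)\le a_n^{-2}\err_1^2(n)+B(a_n)^2.
\end{equation}
If $a_n\to0$ and $\err_1(n)/a_n\to0$, then $\err_0(n)\to0$.

If $|m_{f,\pm}(\tau)|\ge\gamma/(1+|\tau|^{\alpha_1})$ for all $\tau$ and both
functions $t\mapsto e^{pt}(uv_1)(\pm e^t)$ lie in $H^{\alpha_2}(\R)$, where
$\gamma>0$ and $\alpha_2>\alpha_1>0$, then
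$B(a)\le L\,a^{\alpha_2/\alpha_1-1}$ for a constant $L$ and all $a>0$.
\end{theo}

Inequality \eqref{eq:err} implies $\err_0(n)\le\err_1(n)/a_n+B(a_n)$, so the
theorem contains \cite[Theorem~2.7 and Corollary~2.9]{GRS}. The proof uses the
orthogonal splitting that is customary for spectral cut-off estimators; compare
\cite{BCJ}.

\begin{proof}
Theorem~\ref{theo:diag} gives $U(uv_1)=\mu_fU(uv_0)$, and hence
\[
  U(\widehat{uv_0}-uv_0)
  =\frac{\one_{\{|\mu_f|>a_n\}}}{\mu_f}\,U(\widehat{uv_1}-uv_1)
   -\one_{\{|\mu_f|\le a_n\}}U(uv_0).
\]
The two terms have disjoint supports, and the second has norm $B(a_n)$. Taking
squared norms and expectations yields \eqref{eq:err}. Since $U(uv_0)\in\Ks$,
dominated convergence gives $B(a)\to0$ as $a\to0$. Finally, for
$\rho=\alpha_2/\alpha_1$ we have
$B(a)\le a^{\rho-1}\big\||\mu_f|^{-\rho}U(uv_1)\big\|_\Ks$, and this norm is
finite by Corollary~\ref{cor:solv}(c).
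\end{proof}

\section{The general integral equation}\label{sec:eq}

\subsection{The setting}

Let $g,h:\R^d\to\R$ be measurable, let $S=\supp(h)$, and assume that
\begin{equation}\label{eq:int}
  C:=\int_S|g(s)|\,|h(s)|^{-p}\dd s<\infty.
\end{equation}
For $w\in\Hs$ put $(\G w)(x)=\int_S g(s)w(h(s)x)\dd s$ at every $x$ for which the
integral converges absolutely. For $a,y\in\R^\times$ define
\begin{equation}\label{eq:mu}
  \chi_y(a)=
  \begin{cases}
    |a|^{-p+i\log|y|},&y>0,\\
    |a|^{-p+i\log|y|}\sgn a,&y<0,
  \end{cases}
  \qquad
  \mu(y)=\int_S g(s)\,\chi_y(h(s))\dd s.
\end{equation}
Then $|\mu|\le C$, and $\mu$ is continuous by dominated convergence. It is the
same function $\mu$ as in \cite[Theorem~3.4]{GRS}.

\subsection{The transform of a dilation}

\begin{prop}\label{prop:U}
The map $U:\Hs\to\Ks$ is unitary, and
$U[w(a\,\cdot\,)](y)=\chi_y(a)\,(Uw)(y)$ in $\Ks$ for all $w\in\Hs$ and
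$a\in\R^\times$.
\end{prop}

\begin{proof}
The substitution $x=\pm e^t$ shows that
$w\mapsto\big(e^{pt}w(e^t),\,e^{pt}w(-e^t)\big)$ is unitary from $\Hs$ onto
$L^2(\R)^2$. To obtain $U$, we apply the orthogonal matrix
$\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$,
apply $\F$ to each component, and substitute $y=\pm e^\tau$. Each of these steps
is unitary. Replacing $w$ by $w(a\,\cdot\,)$ in \eqref{eq:U} replaces $w_+(t)$
and $w_-(t)$ by
\[
  |a|^{-p}\,w_+(t+\log|a|)\qquad\text{and}\qquad
  |a|^{-p}\sgn(a)\,w_-(t+\log|a|),
\]
so the second assertion follows from \eqref{eq:shift}.
\end{proof}

\subsection{Diagonalization and solvability}

\begin{theo}\label{theo:diag}
Assume \eqref{eq:int}. For every $w\in\Hs$, the function $\G w$ is defined almost
everywhere and
\[
  \G w=U^{-1}(\mu\,Uw).
\]
In particular, $\G$ is a bounded operator on $\Hs$ of norm at most $C$, and
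$U\G U^{-1}$ is multiplication by $\mu$.
\end{theo}

\begin{proof}
Let $z\in\Hs$. By Proposition~\ref{prop:U}, for every $a\in\R^\times$,
\begin{equation}\label{eq:parseval}
  \int_{\R^\times}w(ax)\,\overline{z(x)}\,|x|^c\dd x
  =\int_{\R^\times}\chi_y(a)\,(Uw)(y)\,\overline{(Uz)(y)}\,
  \frac{\mathrm{d}y}{|y|}.
\end{equation}
By the Cauchy--Schwarz inequality, the modulus of either integrand has integral
at most $|a|^{-p}\|w\|_\Hs\|z\|_\Hs$. Put $a=h(s)$, multiply by $g(s)$ and
integrate over $S$. By \eqref{eq:int}, both double integrals converge
absolutely.

For the strictly positive function $z=z_0:=|x|^{-c/2}e^{-|x|}\in\Hs$, this shows
that $\G w$ is defined almost everywhere and is measurable. For arbitrary
$z\in\Hs$, Fubini's theorem lets us integrate over $s$ first, which gives
\[
  \int_{\R^\times}(\G w)(x)\,\overline{z(x)}\,|x|^c\dd x
  =\langle\mu\,Uw,Uz\rangle_\Ks=\langle U^{-1}(\mu\,Uw),z\rangle_\Hs.
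\]
Now let $r=\G w-U^{-1}(\mu\,Uw)$ and choose $z=z_0\,r/|r|\in\Hs$, with $z=0$
where $r=0$. We obtain $\int|r|\,z_0\,|x|^c\dd x=0$, so $r=0$ almost everywhere.
\end{proof}

The next statement contains \cite[Corollaries~3.5 and~3.6]{GRS}.

\begin{cor}\label{cor:solv}
Assume \eqref{eq:int}.
\begin{enumerate}
\item[(a)] $\G$ is injective if and only if $\mu\neq0$ almost everywhere.
\item[(b)] $\G$ is surjective if and only if $\inf|\mu|>0$, and then it is
  bijective.
\item[(c)] Let $\alpha\ge0$, $\gamma>0$ and $\rho\ge1$. Suppose that
  $|\mu(\pm e^\tau)|\ge\gamma/(1+|\tau|^\alpha)$ for all $\tau\in\R$, that
  $v\in\Hs$, and that both functions $t\mapsto e^{pt}v(\pm e^t)$ lie in
  $H^{\rho\alpha}(\R)$. Then $|\mu|^{-\rho}Uv\in\Ks$, and $w=U^{-1}(Uv/\mu)$ is
  the only solution of $\G w=v$ in $\Hs$.
\end{enumerate}
\end{cor}

\begin{proof}
With $\varphi=Uw$ and $\psi=Uv$, the equation $\G w=v$ becomes $\mu\varphi=\psi$
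in $\Ks$.

(a) If $\mu\neq0$ almost everywhere, then $\mu\varphi=0$ forces $\varphi=0$.
Otherwise $\{\mu=0\}$ has a subset of finite positive measure, and its indicator
is a nonzero solution of $\mu\varphi=0$.

(b) If $\inf|\mu|>0$, then $\varphi=\psi/\mu\in\Ks$ is the unique solution. If
$\inf|\mu|=0$, then for each $k\ge1$ the set $\{|\mu|<4^{-k}\}$ is open and
nonempty, so it supports a unit vector $\varphi_k\ge0$ of $\Ks$. Put
$\psi=\sum_k2^{-k}\varphi_k\in\Ks$. A solution of $\mu\varphi=\psi$ would satisfy
$|\varphi|\ge2^k\varphi_k$, and hence $\|\varphi\|_\Ks\ge2^k$, for every $k$. So
there is none.

(c) The functions $v_\pm$ of \eqref{eq:U} lie in $H^{\rho\alpha}(\R)$, and
$|\mu(\pm e^\tau)|^{-1}\le(2/\gamma)(1+\tau^2)^{\alpha/2}$. Therefore
\[
  \big\||\mu|^{-\rho}Uv\big\|_\Ks^2
  \le(2/\gamma)^{2\rho}
  \big(\|v_+\|_{H^{\rho\alpha}}^2+\|v_-\|_{H^{\rho\alpha}}^2\big)<\infty.
\]
As $\mu$ is bounded and $\rho\ge1$, it follows that $Uv/\mu\in\Ks$. This gives
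the stated solution, which is unique by (a).
\end{proof}

\begin{rem}\label{rem:real}
Since $g$ is real, $\G$ acts separately on real and imaginary parts. Hence
Corollary~\ref{cor:solv} and Theorem~\ref{theo:solv} hold without change when
$v$ and $w$ are required to be real-valued.
\end{rem}

\end{document}
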